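# Estimating Signal and Noise Statistics Is as Hard as Recovering the Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse recovery algorithms are usually tuned with the noise variance or the sparsity, and both are believed to be difficult to estimate. We prove that estimating them is as difficult as the regression problem itself. For Gaussian designs with arbitrary covariance, any reliable estimator of the noise level at high SNR, even one accurate only to a polynomial factor, yields an algorithm that stably recovers the regression vector. The reduction is black box, runs in polynomial time and uses no additional observation. It also applies to sparsity estimators.

We determine the sharp exchange rate between the two tasks. A variance estimator as accurate as a chi squared statistic with $\nu$ degrees of freedom gives prediction error $(1+o(1))n\sigma^2/\nu$. On any deterministic design it gives denoising risk $(n-\nu+O(1))\sigma^2$. Estimators that work only at bounded SNR can save observations, but at most a square root. Finally, the number of observations needed to estimate the noise level over an arbitrary signal set equals the doubling dimension of that set, up to an unavoidable logarithmic factor.

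## 1. Introduction

This article studies the linear model $y=X\beta+w$, where $X\in\mathbb R^{n\times p}$ is observed, $\beta$ is unknown and $w\sim\mathcal N(0,\sigma^2I_n)$. Unless stated otherwise, the rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, independent of $w$. We call this a Gaussian design and place no condition on $\Sigma$. The main example has $n\ll p$ and only $k_0$ nonzero entries in $\beta$, but the results apply to every signal structure.

Algorithms such as orthogonal matching pursuit are usually analysed with $k_0$ or $\sigma^2$ known (Cai and Wang, 2011). Kallummil and Kalyani (2018) introduced residual ratio thresholding to avoid both quantities, on the grounds that they are hard to estimate. We ask whether this premise is a theorem. Can these statistics be estimated in a problem where recovering $\beta$ is impossible, or computationally intractable?

Earlier work points in both directions. Many variance estimators first solve the regression or denoising problem (Fan et al., 2012; Sun and Zhang, 2012; Tachella et al., 2024). Moment estimators do not, and for $\Sigma=I_p$ they need only about $\sqrt p$ observations (Dicker, 2014; Kong and Valiant, 2018). Their error, however, grows with the signal power. Statistical limits are available for sparse and dense regression (Verzelen, 2012; Verzelen and Gassiat, 2018) and for a known signal law (Shen, 2026), but these do not address computation.

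The closest reductions concern discrete problems. Vadhan (2017) and Kothari and Livni (2018) turn an algorithm that recognises random Boolean labels into a learner, with a polynomial increase in the sample size. Applebaum et al. (2009) and Micciancio and Mol (2011) give sample preserving reductions from search to decision for noisy linear equations, using the uniformity of the design over a finite ring. We know of no earlier sample preserving reduction from real valued regression to variance estimation.

### 1.1 Contributions of this paper

We introduce rotated outlier probing (ROP). A test point is inserted into the data with a guessed response, and the data are randomly rotated. The rotation turns the error of the guess into ordinary noise. A noise estimator therefore has to reveal how wrong the guess is. Our results are the following.

- Estimating the noise level at high SNR saves no observations over stable recovery, either statistically or in polynomial time. Sparsity estimators also yield stable recovery (Lemma 1 and Theorem 1).
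- The accuracy of a variance estimator converts into prediction accuracy with a sharp constant, and least squares is the extremal case (Theorems 2 and 3).
- Restricting the estimator to bounded SNR saves at most a square root in the sample size (Theorem 4).
- The sample complexity of noise estimation has a geometric characterisation for arbitrary signal sets (Theorem 5).

Section 2 describes the estimators, Section 3 presents ROP and Section 4 states the guarantees. Proofs are collected in Section 6.

### 1.2 Notations used

$\|\cdot\|$ is the Euclidean norm, $\|v\|_\Sigma^2=v^T\Sigma v$ and $\mathrm{SNR}=\|\beta\|_\Sigma^2/\sigma^2$. The test row $x\sim\mathcal N(0,\Sigma)$ is independent of the data, and $f=x^T\beta$. The letters $c,C$ denote positive absolute constants whose values may change. Estimators may be randomised, with fresh randomness in each call. Running times count real arithmetic operations and draws of Gaussian or uniform variables. We assume $n\ge3$.

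## 2. Estimators of noise level and sparsity

We start from a weak form of noise estimation.

**Definition 1.** A rule $\phi(X,y,t)\in\{\text{low},\text{high}\}$ is a $(K,\delta)$ *noise test at* $\beta$, where $K>1$, if for all $\sigma,t>0$,

$$
\mathbb P(\phi=\text{high})\le\delta\ \text{ when }\sigma\le t,\qquad
\mathbb P(\phi=\text{low})\le\delta\ \text{ when }\sigma\ge Kt .
$$

**Lemma 1.** Each of the following yields a noise test at $\beta$.

a) An estimator with $\mathbb P(\sigma\le\hat\sigma<K\sigma)\ge1-\delta$ for every $\sigma$ yields a $(K,\delta)$ test.

b) Consider the covariance $\mathrm{diag}(\Sigma,I_q)$ and regression vectors $(\beta,g)$. Let $\kappa\ge1$. Suppose that, for every $\sigma$, an estimator $\hat k$ satisfies $\mathbb P(\hat k>k)\le\delta$ when $g=0$, and $\mathbb P(\hat k\le k)\le\delta$ when $\min_j|g_j|\ge\kappa\sigma$. It yields a $(2\kappa\sqrt{nq},\sqrt{2\delta})$ test.

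c) Suppose that a predictor, given $t$, satisfies $\mathbb P(|\hat f(x)-f|>Lt)\le\delta$ whenever $\sigma\le t$. With $q$ more observations it yields a $(2L+4\sqrt q,\ q\delta+2^{-q})$ test.

Part b) covers sparsity estimation. Take $k\ge k_0$ and $q=k+1$. The hypothesis holds for any estimator which, on $(2k+1)$-sparse vectors and with probability $1-\delta$, returns a value between the number of coefficients of size at least $\kappa\sigma$ and the true sparsity. A larger $q$ accommodates constant factor approximations.

For more accurate estimators we use the following scale.

**Definition 2.** A variance estimator $T\ge0$ has $\nu$ *degrees of freedom at* $\beta$ if $\mathbb E(T-\sigma^2)^2\le2\sigma^4/\nu$ for every $\sigma>0$.

When $p<n$, the usual least squares variance estimator has $\nu=n-p$. Both definitions concern a single vector $\beta$. Our reductions succeed at every $\beta$ where the given estimator succeeds, and they need no description of the signal set.

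## 3. Rotated outlier probing (ROP)

### 3.1 Behaviour of a rotated outlier

Let $O$ be an independent Haar distributed $n\times n$ orthogonal matrix. Let $\tilde X$ be $X$ with its last row replaced by $x^T$. For a guess $a\in\mathbb R$, define the probe

$$
Q(a)=\big(O\tilde X,\ O(y_1,\dots,y_{n-1},a)^T\big).
$$

Put $W^2=w_1^2+\dots+w_{n-1}^2$. Let $\mathbb S_\rho$ denote the regression model at $\beta$ with a Gaussian design and independent noise uniform on the sphere of radius $\rho$.

**Lemma 2.** Let $w$ be any noise vector independent of $(X,x)$. Then $X'=O\tilde X$ is a Gaussian design independent of $(O,w)$, and

$$
Q(f+d)=\big(X',\ X'\beta+O(w_1,\dots,w_{n-1},d)^T\big).
$$

In particular, for fixed $d$ and conditional on $w$, this probe has law $\mathbb S_\rho$ with $\rho^2=W^2+d^2$.

The estimator cannot remove the outlier, because after the rotation no row is distinguished. An accurate variance estimator must therefore follow the parabola

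$$
T(Q(a))\approx\frac{W^2+(a-f)^2}{n},\tag{1}
$$

whose vertex is the unknown value $f$.

### 3.2 Rotated outlier probing framework

Algorithm 1 locates the vertex using only a noise test.

> **Algorithm 1: ROP search**
>
> **Input:** $X,y,x$, a test $\phi$ with gap $K$, a range $B$ and a depth $J$. Set $\theta_0=0$.
>
> For $j=1,\dots,J$:
>
> **Step 1:** Put $r_j=2^{-j}B$ and $h_j=r_j/(10K)$. Draw a grid of spacing $h_j$ with an independent uniform shift.
>
> **Step 2:** Evaluate $\phi(Q(a),5h_j/\sqrt n)$ at every grid point with $|a-\theta_{j-1}|\le3r_j$.
>
> **Step 3:** Let $\theta_j$ be any point answered "low". If there is none, put $\theta_j=\theta_{j-1}$.
>
> **Output:** $\hat f(x)=\theta_J$.

With a variance estimator, two probes determine the vertex of (1). Draw independent $U_\pm$ uniform on $[0,1]$, put $a_\pm=\theta\pm A(1+\gamma U_\pm)$, and define

$$
\mathrm{Vertex}(\theta,A,\gamma)=\frac{a_++a_-}{2}-\frac{n\,[T(Q(a_+))-T(Q(a_-))]}{2(a_+-a_-)} .
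$$

If $A=0$, the routine returns $\theta$.

> **Algorithm 2: ROP refinement**
>
> **Input:** $X,y,x,B,J$ and an estimator $T$ with $\nu$ degrees of freedom.
>
> **Step 1:** Obtain $\theta$ from Algorithm 1 with $K=2$, using the test that answers "low" when $T<2t^2$.
>
> **Step 2:** Put $A=\sqrt{nT(X,y)}$ and $\theta'=\mathrm{Vertex}(\theta,200A,1)$.
>
> **Output:** $\hat f(x)=\mathrm{Vertex}(\theta',A,\nu^{-1/4})$.

All probes in one run use the same $O$. Neither algorithm requires $\sigma$, $k_0$ or $\Sigma$.

*Remark 1.* Choosing a missing response to minimise the residual sum of squares goes back to Yates (1933). Trying candidate responses also underlies conformal prediction (Vovk et al., 2005). Lemma 2 makes this idea work for an arbitrary estimator whose only guarantee concerns correctly specified Gaussian noise.

## 4. Analytical results

**Theorem 1.** Let $\phi$ be a $(K,\delta)$ noise test at $\beta$. Let the actual noise $w$ be any vector independent of $(X,x)$. Define

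$$
\Lambda=\max\big(80K\|w\|,\ 2^{-J}B\big),\qquad \eta=\mathbb P(|f|>B)+CKJ\delta .
$$

a) Algorithm 1 makes at most $61KJ$ calls to $\phi$, and $\mathbb P(|\hat f(x)-f|>\Lambda)\le\eta$.

b) If $\Sigma$ is known, then $O(n+p)$ runs on the same $n$ observations, followed by one linear program, return $\hat\beta$ with

$$
\mathbb P\big(\|\hat\beta-\beta\|_\Sigma>7\Lambda\big)\le100\eta+e^{-n}.
$$

Under Gaussian noise the error is $O(K\sqrt n\,\sigma)$ once $J\ge\log_2(B/\sigma)$, however large the signal is. In part b), the support consists of the $k_0$ largest entries of $\hat\beta$ whenever the nonzero coefficients exceed $14\Lambda/\sqrt{\lambda_{\min}(\Sigma)}$ in magnitude.

Theorem 1 and Lemma 1 c) are converses of each other. Suppose that $K$ and $J$ are polynomial in $n$ and that failure probabilities are smaller than every inverse polynomial. Then **noise testing and prediction with error $\mathrm{poly}(n)\sigma$ need the same number of observations, up to an additive $O(\log^2n)$.** This holds for each covariance and each signal set, with or without a restriction to polynomial time.

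*Remark 2.* The factor $\sqrt n$ is necessary. For unrestricted $\beta$ and $n-p$ of order $\log(1/\delta)$, least squares gives a $(2,\delta)$ test. The minimax squared prediction error is nevertheless of order $n\sigma^2/\log(1/\delta)$.

*Remark 3.* The proof uses the guarantee of $\phi$ only at noise levels between $W/(2\sqrt n)$ and $6B/\sqrt n$. It never requires an SNR much higher than that of the data. A test with error probability $1/3$ can also be used, after a majority vote over $O(\log(KJ))$ independent batches.

### 4.1 Large sample behaviour of ROP

**Theorem 2.** Consider any sequence of problems in which $T$ has $\nu\le n$ degrees of freedom at $\beta$. Suppose that $\nu\to\infty$, $\mathbb P(|f|>B)\to0$, $2^{-J}B\le\sigma$ and $J=o(\nu)$. With probability $1-o(1)$, the error $\hat f(x)-f$ of Algorithm 2 equals a random variable $\xi$ satisfying

$$
\sigma^2+\mathbb E\xi^2\le(1+o(1))\,\frac n\nu\,\sigma^2 .\tag{2}
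$$

The left side is the mean squared error for a new noisy response. Thus an estimator with relative mean squared error $O(1/n)$ gives excess prediction error $O(\sigma^2)$. An efficient estimator, one with $\nu/n\to1$, gives consistent prediction.

*Remark 4.* The constant in (2) is sharp for every ratio $\nu/n$. Take $p=n-\nu$, $\Sigma=I_p$ and unrestricted $\beta$. In the flat prior limit, $f$ is conditionally Gaussian with variance $\sigma^2x^T(X^TX)^{-1}x$. Moreover $1+x^T(X^TX)^{-1}x=(1+o_P(1))n/\nu$. No predictor improves on (2) uniformly, even after an event of vanishing probability is discarded.

### 4.2 Deterministic designs

Theorem 1 cannot hold for every design. If half the rows of $X$ vanish, then $\sigma$ is easy to estimate whatever $\beta$ is. The correct statement for a general design counts how much noise can be removed from $\mu=X\beta$.

**Theorem 3.** Let $\mu\in\mathbb R^n$ be arbitrary. Suppose that $\mathbb E(T(y')-s)^2\le2s^2/\nu$ for $y'\sim\mathcal N(\mu,sI_n)$ and all $s\in[\tfrac32\sigma^2,2\sigma^2]$. There is an algorithm which, given $y\sim\mathcal N(\mu,\sigma^2I_n)$, $\sigma$ and $\nu$, makes $\lceil n\nu^2\rceil$ calls to $T$ and returns $\hat\mu$ with

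$$
\mathbb E\|\hat\mu-\mu\|^2\le(n-\nu+C)\sigma^2 .
$$

A subspace of dimension $n-\nu$ shows that this is sharp up to $C$. Theorem 3 also gives a general lower bound. If a set of means has minimax denoising risk $r\sigma^2$ at known $\sigma$, then every variance estimator has worst case relative mean squared error at least $2/(n-r+C)$.

### 4.3 Estimators valid only at bounded SNR

Moment estimators escape Theorem 1 because they fail at high SNR. The next theorem limits what they can gain.

**Theorem 4.** Let $\Sigma$ be known and $n^{-1/2}\le\epsilon\le c$. Suppose that for each $\theta\in\mathbb R^p$ an estimator $T_\theta$, using $n$ observations, satisfies $\mathbb E(T_\theta-s)^2\le\epsilon^2s^2$ whenever the regression vector is $b=\lambda(\beta-\theta)$ with $\lambda\in[0,1]$ and the noise variance is $s\ge\|b\|_\Sigma^2$. Then, for every integer $R\ge1$, an algorithm using $(n+1)R$ observations and $npR$ calls returns $\hat\beta$ with

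$$
\mathbb E\|\hat\beta-\beta\|_\Sigma^2\le e^{-cR/(n\epsilon)}\|\beta\|_\Sigma^2+C\epsilon\sigma^2 .
$$

The algorithm does not use $\sigma$.

For sparse regression, take $T_\theta(X,y)=T([X,X\theta],y)$. The new regression vector $\lambda(\beta,-1)$ is $(k_0+1)$-sparse. Hence any estimator valid for all covariances at this sparsity and $\mathrm{SNR}\le1$ qualifies. Variance error $\epsilon$ from $n$ observations then gives excess prediction error $O(\epsilon\sigma^2)$ from

$$
N=O\big(n^2\epsilon\log(2+\mathrm{SNR}/\epsilon)\big)
$$

observations. For comparison, the Boolean reduction of Kothari and Livni (2018) is cubic in the sample size of the given algorithm.

*Remark 5.* The order $n^2\epsilon$ is optimal under the hypotheses of Theorem 4. For $\Sigma=I_p$ and $\mathrm{SNR}\le1$, the estimator of Dicker (2014) has relative mean squared error $O(1/n+p/n^2)$, with no sparsity assumption. Take $p\asymp n^2\epsilon^2$. Estimation over the ball $\|\beta\|\le\sigma$ to squared error $O(\epsilon\sigma^2)$ requires $N\gtrsim p/\epsilon\asymp n^2\epsilon$.

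*Remark 6.* If $\sigma$ is given, Theorem 4 extends to any deterministic $X_0\in\mathbb R^{N\times p}$. Let $G$ be $N\times N$ with independent $\mathcal N(0,1/N)$ entries, and let $z$ be standard Gaussian. Except with probability $e^{-N/2}$ we have $\|G\|\le3$. On that event, $(GX_0,\ Gy+\sigma(9I_N-GG^T)^{1/2}z)$ simulates a Gaussian design with $\Sigma=X_0^TX_0/N$ and noise level $3\sigma$.

### 4.4 A geometric interpretation of noise estimation

Fix $\Sigma$ and a nonempty set $\Theta\subseteq\mathbb R^p$. Let $n^*(\Theta)$ be the least sample size at which some estimator has $\mathbb P(\sigma/2\le\hat\sigma\le2\sigma)\ge2/3$ for all $\beta\in\Theta$ and $\sigma>0$. Define the doubling dimension $D$ as the logarithm of the largest size of a subset of $\Theta$ whose pairwise $\|\cdot\|_\Sigma$ distances all lie in $[r,4r]$ for some $r>0$.

**Theorem 5.** For every $\Theta$,

$$
\frac{cD}{\log(2+D)}\le n^*(\Theta)\le C(1+D).
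$$

Both orders are attained with $\Sigma=I_p$: the upper by $\Theta=\mathbb R^p$, and the lower by the set of standard basis vectors.

## 5. Conclusions

On a Gaussian design, an algorithm that estimates the noise level at high SNR already solves the regression problem, and so does a sparsity estimator. Estimating these statistics first cannot therefore be an easier route to stable recovery. This gives a formal reason to design algorithms that are oblivious to them. The losses in our reductions are sharp over general signal sets, up to the logarithms indicated. Whether the quadratic sample size in Theorem 4 can be reduced for sparse vectors in particular remains open.

## 6. Supplementary Materials: Proofs of Theorems 1–5

We use Gaussian concentration, net arguments and the inequalities of Chevet and Dudley in their standard forms (Vershynin, 2018).

### Appendix A: Proofs of Lemmas 1 and 2, and two facts about spheres

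*Proof of Lemma 1.* a) Answer "low" exactly when $\hat\sigma<Kt$.

b) Draw a standard Gaussian matrix $Z\in\mathbb R^{n\times q}$. Apply $\hat k$ to $([X,Z],\ y+\kappa tZ\mathbf 1)$ and answer "low" exactly when $\hat k>k$. If $\sigma\le t$, the error probability is at most $\delta$.

If $\sigma\ge2\kappa\sqrt{nq}\,t$, compare this input with the model $g=0$. Under that model the likelihood ratio has second moment

$$
\mathbb E\exp\big(\kappa^2t^2\|Z\mathbf 1\|^2/\sigma^2\big)=(1-2q\kappa^2t^2/\sigma^2)^{-n/2}\le\sqrt2 .
$$

Cauchy–Schwarz bounds the probability of "low" by $\sqrt{2\delta}$.

c) Answer "low" exactly when all $q$ new residuals are at most $(L+2\sqrt q)t$ in magnitude. If $\sigma\le t$, the error probability is at most $q\delta+2qe^{-2q}\le q\delta+2^{-q}$. If $\sigma\ge(2L+4\sqrt q)t$, "low" requires each new noise value to fall in a prescribed interval of length at most $\sigma$. This has probability at most $2^{-q}$. ∎

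*Proof of Lemma 2.* Given $(O,w)$, the matrix $\tilde X$ is a Gaussian design, and this law is invariant under left multiplication by $O$. The response vector before rotation is $\tilde X\beta+(w_1,\dots,w_{n-1},d)^T$. A Haar rotation sends a fixed vector to a uniform point on its sphere. ∎

The next lemma transfers guarantees from Gaussian noise to spherical noise.

**Lemma 3.** Let $H\ge0$ be measurable, let $V=\sqrt{\chi_n^2/n}$ and put $\bar H(u)=\mathbb EH(uV)$. For $0<a<b$ and $0<\zeta<1$,

$$
\int_a^bH(\rho)\,d\rho\le\frac{1+\zeta}{\mathbb P(|V-1|\le\zeta)}\int_{a/(1+\zeta)}^{b/(1-\zeta)}\bar H(u)\,du .
$$

In particular, $\int_a^bH\le C\int_{a/2}^{2b}\bar H$.

*Proof.* On $\{|V-1|\le\zeta\}$, the substitution $\rho=uV$ shows that the integral of $H(uV)$ over the larger interval is at least $(1+\zeta)^{-1}\int_a^bH$. Take expectations. For the last claim, take $\zeta=1/2$. ∎

If $H(\rho)$ is an expected loss under $\mathbb S_\rho$, then $\bar H(u)$ is the expected loss under Gaussian noise of variance $u^2/n$.

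**Lemma 4.** Let $(u_+,u_-)$ be a uniformly random pair of unit vectors in $\mathbb R^n$ with inner product $t$. For square integrable $F,G$,

$$
|\mathrm{Cov}(F(u_+),G(u_-))|\le\sqrt{t^2+\tfrac1{n-1}}\ \sqrt{\mathbb EF^2\,\mathbb EG^2}.
$$

*Proof.* By the Funk–Hecke and Laplace formulas (Müller, 1966), conditional expectation acts on spherical harmonics of degree $j$ as multiplication by $\mathbb E(t+i\sqrt{1-t^2}\,U)^j$. Here $U$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. The quantity in brackets has modulus at most one. For $j\ge1$ the multiplier is therefore bounded by $(t^2+\mathbb EU^2)^{1/2}$, and $\mathbb EU^2=1/(n-1)$. ∎

### Appendix B: Proof of Theorem 1

**Part a).** Condition on $w$, and imagine that the test is evaluated at every point of every grid. Write grid points as $f+d$. Consider a stage with $h_j\ge W$, and call it good if both of the following hold.

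A1) The grid point with $d\in[h_j,2h_j)$ is answered "low".

A2) Every grid point with $r_j<|d|\le5r_j$ is answered "high".

Since the shift is uniform, the expected number of violations is $h_j^{-1}$ times the integral over these $d$ of the error probability at $f+d$. By Lemma 2, that probability is computed under $\mathbb S_\rho$ with $\rho^2=W^2+d^2$. As $|d|\ge W$, changing the variable from $|d|$ to $\rho$ costs a factor of at most $\sqrt2$. We now apply Lemma 3, with $t=5h_j/\sqrt n$.

For A1), $\rho\in[h_j,\sqrt5h_j]$. The Gaussian noise levels involved are at most $2\sqrt5h_j/\sqrt n\le t$, so the contribution is at most $C\delta$.

For A2), $\rho\in[r_j,6r_j]$. The noise levels involved are at least $r_j/(2\sqrt n)=Kt$, so the contribution is at most $C\delta r_j/h_j\le CK\delta$.

Thus, except with probability $\eta$, all such stages are good and $|f|\le r_0=B$. Suppose that $|\theta_{j-1}-f|\le2r_j$ and stage $j$ is good. The point in A1) is examined, and every examined point is within $5r_j$ of $f$. Hence $|\theta_j-f|\le r_j$.

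Let $j^*$ be the last stage with $h_j\ge W$, or zero if there is none. By induction, $|\theta_{j^*}-f|\le r_{j^*}$. If $j^*=J$, the claim follows. Otherwise $r_{j^*}<20KW$, and each later stage moves the estimate by at most $3r_j$. Therefore

$$
|\theta_J-f|\le4r_{j^*}\le80K\|w\|.
$$

Each stage examines at most $60K+1$ points.

**Part b).** We use $\ell_1$ decoding, as in Candès and Tao (2005). Generate a Gaussian design $Z$ with $M=\lceil C(n+p)\rceil$ rows $z_i^T$, and let $\hat\beta$ minimise $\sum_i|\hat f(z_i)-z_i^Tb|$. Concentration and a net show that, with probability at least $1-e^{-n}$,

$$
\|Zv\|\le2\sqrt M\|v\|_\Sigma\quad\text{and}\quad\|Zv\|_1\ge0.7M\|v\|_\Sigma\quad\text{for all }v .
$$

The second bound uses $\mathbb E|z_i^Tv|=\sqrt{2/\pi}\,\|v\|_\Sigma$.

Put $e_i=\hat f(z_i)-z_i^T\beta$ and $\mathcal B=\{i:|e_i|>\Lambda\}$. By part a) and Markov's inequality, $|\mathcal B|\le M/100$ except with probability $100\eta$. For $v=\hat\beta-\beta$, Cauchy–Schwarz then gives $\|(Zv)_{\mathcal B}\|_1\le0.2M\|v\|_\Sigma$. The optimality condition $\|e-Zv\|_1\le\|e\|_1$ implies

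$$
0.3M\|v\|_\Sigma\le\|Zv\|_1-2\|(Zv)_{\mathcal B}\|_1\le2\|e_{\mathcal B^c}\|_1\le2M\Lambda .\qquad∎
$$

### Appendix C: Proof of Theorem 2

Rescale so that $\sigma=1$. Put $e(d)=T(Q(f+d))-(W^2+d^2)/n$, $d_\pm=a_\pm-f$ and $e_\pm=e(d_\pm)$. Expanding the squares gives

$$
\mathrm{Vertex}-f=-\frac{n(e_+-e_-)}{2(a_+-a_-)} .\tag{3}
$$

**Step 1: $T$ estimates the realised noise energy.** Let $H(\rho)$ be the expectation of $(T-\rho^2/n)^2$ under $\mathbb S_\rho$. For Gaussian noise $w'$ of variance $s$, write $\mathbb E_sT=s+b(s)$. Then $|b(s)|\le s\sqrt{2/\nu}$. Differentiating the Gaussian density in $s$ gives

$$
\mathbb E_s\big[(T-s)(\|w'\|^2/n-s)\big]=\frac{2s^2}{n}(1+b'(s)).
$$

Since $\|w'\|^2/n$ has variance $2s^2/n$,

$$
\bar H(\sqrt{ns})=\mathbb E_s\big(T-\|w'\|^2/n\big)^2\le s^2\Big(\frac2\nu-\frac2n-\frac{4b'(s)}n\Big).\tag{4}
$$

The triangle inequality also gives $\bar H(\sqrt{ns})\le8s^2/\nu$.

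**Step 2: the preliminary estimates.** By Chebyshev's inequality, the test in Algorithm 2 is a $(2,8/\nu)$ test, and $A/\sqrt n=1+O_P(\nu^{-1/2})$. By Theorem 1, with probability $1-o(1)$,

$$
|\theta-f|\le170\sqrt n,\qquad |A/\sqrt n-1|\le0.01,\qquad W\le2\sqrt n .
$$

On this event, the offsets in the first call to Vertex satisfy $20\sqrt n\le|d_\pm|\le600\sqrt n$. Conditional on everything before that call, each has density at most $C/\sqrt n$. Bounding the density by this constant and applying Lemmas 2 and 3 shows that $\mathbb E e_\pm^2$, restricted to the event, is at most $C/\nu$. By (3), $|\theta'-f|=O_P(\sqrt{n/\nu})$.

**Step 3: removing the dependence on these estimates.** Put $\gamma=\nu^{-1/4}$. Given the past, the law of the final offsets is within total variation

$$
C\,\frac{|\theta'-f|+|A-\sqrt n|}{\gamma\sqrt n}=o_P(1)
$$

of the law of $\pm\sqrt n(1+\gamma U'_\pm)$, with $U'_\pm$ independent uniforms. By maximal coupling we may replace them with these ideal offsets, independent of the past, at a cost of $o(1)$ in probability.

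Let $\xi$ be the error (3) for the ideal offsets on the event $|W^2/n-1|\le\gamma$, and zero elsewhere. This event has probability $1-o(1)$. The estimates below are uniform over such $W$.

**Step 4: second moments.** Given $W$, the radii $\rho_\pm=(W^2+d_\pm^2)^{1/2}$ are independent and identically distributed. They range over an interval $I$ of length $\asymp\gamma\sqrt n$, on which $\rho^2=2n(1+O(\gamma))$. Their density is $(1+O(\gamma))/|I|$.

Apply Lemma 3 with $\zeta=\nu^{-3/8}$. Its prefactor tends to one, and it enlarges $I$ by $o(|I|)$. Substitute $s=u^2/n$ and use (4). Here $s^2=4(1+O(\gamma))$ and the Jacobian is constant up to $1+O(\gamma)$; these factors can be taken outside because $\bar H\ge0$. The average of $b'$ over an interval of length $\asymp\gamma$ is $O(\nu^{-1/2}/\gamma)=o(1)$. Hence

$$
\mathbb E[e_\pm^2\mid W]\le8\Big(\frac{1+o(1)}\nu-\frac1n\Big).\tag{5}
$$

**Step 5: the cross term.** Given $(X',W,d_+,d_-)$, the two noise directions form a uniformly random pair with inner product

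$$
\frac{W^2+d_+d_-}{\rho_+\rho_-}=O(\gamma).
$$

Let $m(X',\rho)$ be the mean of $T-\rho^2/n$ over the noise direction and the internal randomness of $T$. Lemma 4 gives

$$
\mathbb E[e_+e_-\mid W]\ge\mathbb E[m(X',\rho_+)m(X',\rho_-)\mid W]-o(1)\,\mathbb E[e_+^2\mid W].
$$

The first term on the right is nonnegative, because $\rho_\pm$ are independent and identically distributed given $(X',W)$. Finally, $a_+-a_-\ge2\sqrt n$. Equations (3) and (5) yield

$$
\mathbb E\xi^2\le\frac n{16}\,(2+o(1))\cdot8\Big(\frac{1+o(1)}\nu-\frac1n\Big)=(1+o(1))\frac n\nu-1 .\qquad∎
$$

### Appendix D: Proof of Theorem 3

Take $\sigma=1$. Clip $T$ to $[3/2,2]$, which can only reduce its error. For $s$ in this interval and standard Gaussian $z$, define

$$
T_s(y)=\mathbb E_zT(y+\sqrt{s-1}\,z),\qquad \mathbb ET_s(y)=s+b(s).
$$

Internal randomness is averaged as well, which cannot increase the variance.

Expand $T(\mu+\sqrt s\,\cdot)$ into Hermite components $T^{(j)}$. Then $T_s(\mu+w)=\sum_js^{-j/2}T^{(j)}(w)$. For $s\in[3/2,2]$, the sequence $js^{-j}$ is largest at $j=2$. Therefore

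$$
\mathbb E\|\nabla T_s\|^2=\sum_{j\ge1}js^{-j}\,\mathbb E(T^{(j)})^2\le\frac2{s^2}\Big(\frac{2s^2}\nu-b(s)^2\Big).
$$

Gaussian integration by parts (Stein, 1981) and the heat equation give $\mathbb E\,w^T\nabla T_s=2(1+b'(s))$. Hence $\hat\mu_s=y-\frac\nu2\nabla T_s(y)$ satisfies

$$
\mathbb E\|\hat\mu_s-\mu\|^2\le n-\nu-2\nu b'(s)-\frac{\nu^2b(s)^2}{2s^2}.
$$

We remove the bias terms as in the van Trees inequality (Gill and Levit, 1995). Draw $s$ from the density $g(s)=4\sin^2(2\pi s)$ on $[3/2,2]$, which vanishes at both endpoints. After integration by parts, the last two terms have mean

$$
\int\Big(2\nu b\,\frac{g'}g-\frac{\nu^2b^2}{2s^2}\Big)g\,ds\le2\int s^2\frac{(g')^2}{g}\,ds\le C .
$$

It remains to compute the gradient. We have

$$
\nabla T_s(y)=(s-1)^{-1/2}\,\mathbb E_z\big[z\,(T(y+\sqrt{s-1}\,z)-s)\big].
$$

One Monte Carlo draw has second moment at most $n/2$. Averaging $\lceil n\nu^2\rceil$ draws adds at most $1/8$ to the risk. ∎

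### Appendix E: Proof of Theorem 4

Since $\Sigma$ is known, we may change coordinates on its range and assume $\Sigma=I$. Start at $\theta=0$. Each round uses $n+1$ fresh observations. Condition on the past, and put $\Delta=\beta-\theta$ and $s=\sigma^2+\|\Delta\|^2$.

Let $\tau$ be the absolute residual of one observation, so that $\tau^2\sim s\chi_1^2$. Call the other observations $(X,y)$. Draw $\lambda$ uniformly from $[0,1/2]$. With standard Gaussian $Z$ and $z$, set

$$
X'=\lambda X+\sqrt{1-\lambda^2}\,Z,\qquad y'=y-X\theta+\tau z .
$$

Given $(\lambda,\tau)$, this is a Gaussian design regression with coefficient $\lambda\Delta$ and response variance $s+\tau^2$. Its noise variance is $s'=s+\tau^2-\lambda^2\|\Delta\|^2\ge\lambda^2\|\Delta\|^2$, so $T_\theta$ is valid for it.

Let $F$ be $1-nT_\theta(X',y')/\|y'\|^2$, clipped to $[0,1]$. Since clipping is a contraction,

$$
\Big|F-\frac{\lambda^2\|\Delta\|^2}{s+\tau^2}\Big|\le\frac{|T_\theta-s'|+2\,\big|\|y'\|^2/n-(s+\tau^2)\big|}{s+\tau^2}.\tag{6}
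$$

The right side has root mean square at most $\epsilon+2\sqrt{2/n}\le4\epsilon$.

Keeping $(X,y,\lambda,\tau)$ fixed, let $v$ be the average of $\tau(1-\lambda^2)^{-1/2}F\,Z^Tz$ over $np$ independent draws of $(Z,z)$. The update is $\theta\leftarrow\theta+v/(n\epsilon)$.

**Mean of $v$.** Fix $(\lambda,\tau)$ and let $m(\lambda)=\mathbb EF$. Only the cross covariance $\lambda\Delta$ of a row $(x'_i,y'_i)$ depends on $\lambda$. Price's identity (Price, 1958) and two integrations by parts give

$$
m'(\lambda)=\sum_i\mathbb E\,\partial_{y'_i}\Delta^T\nabla_{x'_i}F=\frac{\mathbb E[F\,\Delta^TZ^Tz]}{\tau\sqrt{1-\lambda^2}} .
$$

For nonsmooth $F$, the equality of the outer terms follows by placing the derivatives on the Gaussian density. Integrating over $\lambda$ and using (6),

$$
\mathbb E[\Delta^Tv\mid\tau]=2\tau^2\big(m(\tfrac12)-m(0)\big)\ge\frac{\tau^2\|\Delta\|^2}{2(s+\tau^2)}-16\epsilon\tau^2 .
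$$

Thus $\mathbb E\Delta^Tv\ge c_0\|\Delta\|^2-16\epsilon s$, where $c_0=\frac12\mathbb E[\chi_1^2/(1+\chi_1^2)]>0$.

**Second moment of $v$.** The coordinates of $Z^Tz/\sqrt n$ are centred and orthonormal in $L^2$. Bessel's inequality gives

$$
\|\mathbb E_{Z,z}[F\,Z^Tz]\|^2\le n\,\mathrm{Var}_{Z,z}F .
$$

By (6), the right side has mean at most $16n\epsilon^2$ given $(\lambda,\tau)$. The Monte Carlo error contributes at most $4s/3$ to $\mathbb E\|v\|^2$, because $|F|\le1$ and $\mathbb E\|Z^Tz\|^2\le np$. As $n\epsilon^2\ge1$, we obtain $\mathbb E\|v\|^2\le24n\epsilon^2s$.

Combining the two bounds, and taking $56\epsilon\le c_0$,

$$
\mathbb E\Big\|\Delta-\frac v{n\epsilon}\Big\|^2\le\|\Delta\|^2-\frac{2c_0\|\Delta\|^2-56\epsilon s}{n\epsilon}\le\Big(1-\frac{c_0}{n\epsilon}\Big)\|\Delta\|^2+\frac{56\sigma^2}n .
$$

Iterating for $R$ rounds proves the theorem. ∎

### Appendix F: Proof of Theorem 5

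**Lower bound.** Take $e^D$ points of $\Theta$ with pairwise distances in $[r,4r]$. After a translation, one of them is zero. Taking the median over a constant number of batches gives a $(5,\delta)$ noise test on $n\le Cn^*$ observations, where $\delta$ is as small a constant as we wish.

Apply Theorem 1 with $B=20r$, $J=11$ and $\sigma=cr/\sqrt n$. For small $c$ and $\delta$, we have $\mathbb P(|\hat f(x)-f|>r/100)\le0.01$ at each of the chosen points. With probability at least $0.9$ over the data, the true point therefore satisfies

$$
\mathbb P\big(|\hat f(x)-x^T\beta|\le r/100\ \big|\ X,y\big)\ge0.9 .
$$

Two of the points cannot both satisfy this. Otherwise a centred Gaussian with standard deviation at least $r$ would lie in $[-r/50,r/50]$ with probability $0.8$. So the true point can be identified with probability $0.9$. Fano's inequality and the Gaussian entropy bound give

$$
0.9D-\log2\le\frac n2\log\Big(1+\frac{16r^2}{\sigma^2}\Big)\le Cn\log(2n),
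$$

which proves the lower bound.

**Upper bound.** Use $\hat\sigma=\inf_{\theta\in\Theta}\|y-X\theta\|/\sqrt n$, and rescale so that $\sigma=1$. Except with probability $e^{-n/2}$, we have $\hat\sigma\le\|w\|/\sqrt n\le2$.

Taking a maximal separated set shows that every bounded subset of $\Theta$ splits into at most $e^D$ pieces of half its diameter. Let $S_0$ contain the points of $\Theta$ within distance $2$ of $\beta$. For $j\ge1$, let $S_j$ contain those at distance in $(2^j,2^{j+1}]$. Split $S_j$ into at most $e^{(2j+7)D}$ cells of diameter at most $2^{-j-5}$, and fix a point $\theta_0$ in each.

The entries of $y-X\theta_0$ are independent centred Gaussians with variance at least $4^j$. The bound $\mathbb P(\chi_n^2\le un)\le(ue^{1-u})^{n/2}$ for $u<1$ gives

$$
\mathbb P\big(\|y-X\theta_0\|\le\tfrac34\sqrt n\big)\le e^{-c(j+1)n}.
$$

By Dudley's inequality, each cell has Gaussian width at most $C2^{-j-5}\sqrt D$. Chevet's inequality and concentration show that, except with probability $e^{-(j+1)n/2}$,

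$$
\sup_{\theta\in\text{cell}}\|X(\theta-\theta_0)\|\le2^{-j-5}\big(\sqrt n+C\sqrt D+\sqrt{(j+1)n}\big)\le\tfrac14\sqrt n ,
$$

provided $n\ge C(1+D)$. For large $C$, the failure probabilities sum over all cells and all $j$ to less than $0.1$. Outside these events, $\hat\sigma\ge1/2$.

**Sharpness.** For $\Theta=\mathbb R^p$ we have $D\asymp p$. If $n\le p$, then $X$ has full row rank almost surely. Under the prior $\beta\sim\mathcal N(0,\tau^2I_p)$, the laws of the data at $\sigma=1$ and $\sigma=5$ merge in total variation as $\tau\to\infty$. Hence $n^*>p$.

For the standard basis, $D=\log p$. Let $n$ be large with $p\le n^{n/5}$, and put $V=\|y\|^2/n-1$. By Chebyshev's inequality, $|V-\sigma^2|\le10(1+\sigma^2)/\sqrt n$ with probability at least $0.98$. Work on this event.

If $V\ge100/\sqrt n$, output $\sqrt V$, which is within a factor of two of $\sigma$. Otherwise $\sigma\le Cn^{-1/4}$, and we output $\min_j\|y-X_j\|/\sqrt n$, where $X_j$ is the $j$th column. A wrong column is independent of $y$, so it lies within $\sigma\sqrt n$ of $y$ with probability at most $(C\sigma)^n$. Since $p(Cn^{-1/4})^n\to0$, this output is also within a factor of two of $\sigma$ with high probability. Hence $n^*\le CD/\log(2+D)$. ∎
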